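\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cI{\mathcal{I}}
\def\eps{\varepsilon}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Exact Perturbation Bounds for Procrustes, with Applications to Classical Scaling and Manifold Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A point configuration is determined by its Gram matrix up to an orthogonal transformation, and many embedding methods rely on this being stable. We determine the worst-case procrustes error exactly, in every dimension and every Schatten norm, given the size of the perturbation of the Gram matrix and a lower bound on the smallest singular value of the configuration. The result sharpens the bound of Arias-Castro, Javanmard and Pelletier, contains the Frobenius bounds of Tu et al.\ and of Maystre et al., and gives the whole transition between them. A single alignment achieves the bound in all Schatten norms at once. We also obtain bounds with optimal constants for classical scaling with arbitrary input, and apply them to Isomap.
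\end{abstract}

\section{Introduction}

Procrustes analysis compares two point configurations after one has been aligned with the other by an orthogonal transformation. It provides the natural loss whenever points are recovered from inner products or distances, as in multidimensional scaling, manifold learning and low-rank matrix recovery. A basic question is how large this loss can be when the Gram matrices of two configurations in $\R^d$ are at distance $\eps^2$. The answer depends on the smallest singular value $\sigma$ of the reference configuration.

Early work, such as that of Sibson \cite{sibson}, dealt with infinitesimal perturbations. Arias-Castro, Javanmard and Pelletier \cite{ajp} proved a non-asymptotic bound in every Schatten norm, equal to $(1+\sqrt2)\eps^2/\sigma$ in its simplified form for $\eps^2\le\sigma^2/2$. They conjectured a smooth transition from order $\eps^2$ to order $\eps$ as $\sigma$ tends to zero, a limit in which their bound diverges. More is known in the Frobenius norm. There, Tu et al.\ \cite{tu} had obtained a bound of order $\eps^2/\sigma$, and Maystre et al.\ \cite{maystre} later answered the conjecture with a bound of order $\eps$ that does not involve $\sigma$; see also Harvey et al.\ \cite{harvey}. Neither of these two bounds admits a better constant. They nevertheless miss the true worst case over most of the transition, and we know of no exact result for general Schatten norms.

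Our main contribution is the exact worst-case error for all values of the parameters and all Schatten norms (Theorem~\ref{thm:main}), with closed forms for the trace, Frobenius and operator norms. The upper bound comes from a hyperbolic normal form, which reduces the problem to $d$ pairs of vectors in the plane. The same normal form gives bounds that use the whole spectrum of the configuration and that hold in any unitarily invariant norm (Theorem~\ref{thm:spectrum}). Our second contribution is a bound for classical scaling with optimal constants and no restriction on the perturbation (Theorem~\ref{thm:cs}).

Procrustes is treated in Section~\ref{sec:procrustes}, classical scaling in Section~\ref{sec:cs}, and Isomap in Section~\ref{sec:isomap}. Section~\ref{sec:discussion} discusses the scope of the optimality statements. The proofs are in Section~\ref{sec:proofs}.

\section{An exact perturbation bound for procrustes}\label{sec:procrustes}

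A configuration of $m\ge d$ points in $\R^d$ is stored in the rows of an $m\times d$ matrix. We write $\nu_1(A)\ge\nu_2(A)\ge\cdots$ for the singular values of a matrix $A$, $\|A\|_p$ for its Schatten $p$-norm, $\|A\|=\|A\|_\infty$ for its operator norm, and $A^\ddag$ for its pseudo-inverse. The $\ell_p$ norm of a vector is $|\cdot|_p$, the orthogonal group of $\R^d$ is $\cO$, and $\wedge$ and $\vee$ stand for minimum and maximum.

Let $X,Y\in\R^{m\times d}$ and set $E=YY^\top-XX^\top$. With $\sigma=\nu_d(X)$ and $\eps^2=\|E\|_p$, the bound of \cite[Thm 1]{ajp} is
\begin{equation}\label{ajp}
\min_{Q\in\cO}\|Y-XQ\|_p\le\frac{\eps^2}{\sigma}+\bigg(\frac{\eps^2}{\sqrt{(\sigma^2-\eps^2)_+}}\wedge d^{1/2p}\eps\bigg).
\end{equation}
For $p=2$, the bounds of \cite[Lem 5.4]{tu} and \cite[Thm 1]{maystre} together read
\begin{equation}\label{known}
\min_{Q\in\cO}\|Y-XQ\|_2\le\sqrt{\frac{1+\sqrt2}{2}}\;\frac{\eps^2}{\sigma}\ \wedge\ (2d)^{1/4}\eps .
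\end{equation}

To state the exact bound, define for $\sigma,a,b\ge0$
\[
\phi_\sigma(a,b)=\begin{cases}\sqrt{\sigma^2+a}-\sqrt{\sigma^2-b},& b\le\sigma^2,\\ \sqrt{a+b},& b\ge\sigma^2,\end{cases}
\]
and for $\eps\ge0$ and $p\in[1,\infty]$
\begin{equation}\label{Phi}
\Phi_p(\sigma,\eps)=\max\Big\{\big|(\phi_\sigma(a_i,b_i))_{i=1}^d\big|_p\ :\ a,b\in[0,\infty)^d,\ |(a,b)|_p\le\eps^2\Big\}.
\end{equation}
The function $\Phi_p$ is continuous, nonincreasing in $\sigma$, increasing in $\eps$, and homogeneous of degree one. Its dependence on $d$ is left implicit.

\begin{thm}\label{thm:main}
{\rm (a)} For any $X,Y\in\R^{m\times d}$ there is $Q\in\cO$ such that, simultaneously for all $p\in[1,\infty]$,
\begin{equation}\label{main}
\|Y-XQ\|_p\le\Phi_p\big(\nu_d(X),\|E\|_p^{1/2}\big).
\end{equation}
{\rm (b)} If $m\ge2d$, then for all $p\in[1,\infty]$ and all $\sigma,\eps\ge0$,
\[
\max\Big\{\min_{Q\in\cO}\|Y-XQ\|_p\ :\ \nu_d(X)\ge\sigma,\ \|YY^\top-XX^\top\|_p\le\eps^2\Big\}=\Phi_p(\sigma,\eps).
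\]
\end{thm}

The proof is in Sections~\ref{sec:upper} and~\ref{sec:lower}. When $[X\ Y]$ has rank $2d$, the alignment we use is $Q=UV^\top$, where $UDV^\top$ is a singular value decomposition of
\begin{equation}\label{weighted}
X^\top|E|^\ddag\,Y,\qquad |E|=(E^2)^{1/2}.
\end{equation}
It thus solves a procrustes problem weighted by the perturbation itself. The usual solution is based on $X^\top Y$, and the proof of \eqref{ajp} on $X^\ddag Y$.

The first corollary locates the transition at $\eps^2=(2d)^{1/p}\sigma^2$ and gives the best constant in each regime.

\begin{cor}\label{cor:constants}
Let $C_p=\max_{0\le x\le1}\sqrt{1+x}\,/\,|(1,x)|_p$, so that $C_1=1$, $C_2^2=(1+\sqrt2)/2$, and $C_p\le C_\infty=\sqrt2$. For all $\sigma\ge0$ and $\eps>0$,
\begin{equation}\label{two}
\Phi_p(\sigma,\eps)\le C_p\,\frac{\eps^2}{\sigma}\ \wedge\ \sqrt2\,(d/2)^{1/2p}\eps ,
\end{equation}
and $C_p$ cannot be lowered for any $d$. If $\eps^2\ge(2d)^{1/p}\sigma^2$, then $\Phi_p$ equals the second term. Otherwise $\Phi_p\ge2^{-1/p}\eps^2/\sigma$. Finally, if $\eps\le\sigma$,
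\begin{equation}\label{local}
\Phi_p(\sigma,\eps)\le\frac{2^{1-1/p}\,\eps^2}{\sigma+\sqrt{\sigma^2-\eps^2}},
\end{equation}
so that $\Phi_p(\sigma,\eps)\sim2^{-1/p}\eps^2/\sigma$ as $\eps/\sigma\to0$.
\end{cor}

In particular, \eqref{main} is always smaller than \eqref{ajp} by a factor of at least $\sqrt2$, and the factor is unbounded as $\sigma\to0$. For the three most common norms, the maximum in \eqref{Phi} can be computed explicitly.

\begin{cor}\label{cor:closed}
Let $\sigma>0$ and $t=\eps^2/\sigma^2$. Then
\[
\frac{\Phi_\infty(\sigma,\eps)}{\sigma}=\begin{cases}\sqrt{1+t}-\sqrt{1-t},&t\le1,\\ \sqrt{2t},&t\ge1,\end{cases}
\qquad
\frac{\Phi_1(\sigma,\eps)}{\sigma}=\begin{cases}\lceil t\rceil-\sqrt{\lceil t\rceil-t},&t\le d,\\ \sqrt{dt},&t\ge d,\end{cases}
\]
and
\[
\frac{\Phi_2(\sigma,\eps)^2}{\sigma^2}=\max_{k\in\{1,\dots,d\}}k\,g(t^2/k),\qquad
g(s)=\begin{cases}1-\sqrt{1-s},&0\le s\le1,\\ 1+\sqrt{s-1},&1\le s\le2,\\ \sqrt{2s},&s\ge2.\end{cases}
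\]
\end{cor}

The corollaries are proved in Sections~\ref{sec:constants} and~\ref{sec:closed}. They show that the transition anticipated in \cite[Rem 1]{ajp} is continuous, although the exact curve need not be differentiable.

\begin{example}[Frobenius norm]
For $\eps\le\sigma$, the maximum over $k$ is at $k=1$ because $g$ is convex on $[0,1]$, and the exact bound is
\[
\min_{Q\in\cO}\|Y-XQ\|_2^2\le\sigma^2-\sqrt{\sigma^4-\eps^4}.
\]
In general, \eqref{known} is the case $p=2$ of \eqref{two}. The ratio $g(s)/s$ is maximal only at $s=4-2\sqrt2$, and $g(s)<\sqrt{2s}$ on $(0,2)$. Hence $\Phi_2$ is strictly smaller than \eqref{known} throughout $0<\eps^4<2d\sigma^4$, except at the $d$ values $\eps^4=k(4-2\sqrt2)\sigma^4$, $k=1,\dots,d$.
\end{example}

A bound in terms of $\nu_d(X)$ treats every direction as if it were the thinnest one. The same alignment does better when $X$ is thin in only a few directions.

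\begin{thm}\label{thm:spectrum}
Let $\alpha$ and $\beta$ be the operator norms of the positive and negative parts of $E$. The matrix $Q$ in Theorem~\ref{thm:main}{\rm(a)} can be chosen so that, in addition,
\begin{equation}\label{each}
\nu_k(Y-XQ)\le\phi_{\nu_{d+1-k}(X)}(\alpha,\beta),\qquad k=1,\dots,d,
\end{equation}
and, for every unitarily invariant norm,
\begin{equation}\label{uin}
\nu_d(X)\,\ui{Y-XQ}\le\ui{(Y-XQ)(XQ)^\top}\le\sqrt2\,\ui{E}.
\end{equation}
\end{thm}

Here $Y-XQ$ is padded with zero columns to make it square. Since $C_\infty=\sqrt2$, no smaller constant works in \eqref{uin} for all norms.

\begin{rem}
Frobenius estimates of the weighted type \eqref{uin} appear in the study of low-rank optimization \cite{bns,mcrae}. The bound of order $\eps$ in \cite{maystre} rests on the Powers--St{\o}rmer inequality \cite{ps} as extended by Kittaneh \cite{kittaneh}. That inequality compares the positive square roots of the Gram matrices, and is not used here.
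\end{rem}

\section{A perturbation bound for classical scaling}\label{sec:cs}

Let $H=I-\frac1m11^\top$. Given a symmetric matrix $\Lambda\in\R^{m\times m}$, classical scaling computes the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $u_1,\dots,u_m$ of $\Lambda^c=-\frac12H\Lambda H$. It returns the configuration $Z\in\R^{m\times d}$ with columns $\sqrt{(\lambda_i)_+}\,u_i$, $i\le d$. If $\Delta$ is the matrix of squared distances of a centered configuration $Y\in\R^{m\times d}$, then $\Delta^c=YY^\top$.

Suppose first that $\Lambda$ is also a matrix of squared distances in $\R^d$, as in \cite[Cor 1]{ajp}. Then $\Lambda^c=ZZ^\top$, and Theorem~\ref{thm:main} gives
\[
\min_{Q\in\cO}\|Z-YQ\|_p\le\Phi_p\big(\nu_d(Y),\|\Lambda^c-\Delta^c\|_p^{1/2}\big).
\]
This is again the exact worst case when $m\ge2d+1$, since the columns of the extremal configurations can then be taken orthogonal to $1$. For a general input, the truncation to rank $d$ has to be taken into account.

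\begin{thm}\label{thm:cs}
Let $Y$ and $\Delta$ be as above, let $\Lambda$ be any symmetric matrix, and set $\eps^2=\frac12\|H(\Lambda-\Delta)H\|_2$. Then
\begin{equation}\label{cs}
\min_{Q\in\cO}\|Z-YQ\|_2\le\sqrt{\frac{3+\sqrt{10}}2}\;\frac{\eps^2}{\nu_d(Y)}\ \wedge\ (5d)^{1/4}\eps ,
\end{equation}
where the first term is dropped if $\nu_d(Y)=0$. If $m\ge2d+1$, neither constant can be lowered.
\end{thm}

The proof is in Section~\ref{sec:proofcs}. The constants are about $1.76$ and $(5d)^{1/4}$. Combining \eqref{known} with the usual estimate $\|ZZ^\top-YY^\top\|_2\le2\eps^2$ would give about $2.20$ and $(8d)^{1/4}$.

To express the result for point sets, we follow \cite{ajp} and call $\omega=\nu_d(Y)/\sqrt m$ the half-width of the points $y_1,\dots,y_m$.

\begin{cor}\label{cor:points}
Let $\eta^4=m^{-2}\sum_{i,j}(\Lambda_{ij}-\|y_i-y_j\|^2)^2$. The points returned by classical scaling satisfy
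\[
\min_{Q\in\cO}\Big(\frac1m\sum_{i=1}^m\|z_i-Qy_i\|^2\Big)^{1/2}\le0.88\,\frac{\eta^2}{\omega}\ \wedge\ (5d/4)^{1/4}\eta .
\]
\end{cor}

\begin{proof}
As $\|H\|\le1$, we have $\eps^2\le m\eta^2/2$. Insert this in \eqref{cs} and divide by $\sqrt m$.
\end{proof}

The corresponding bound in \cite[Cor 2]{ajp} is $3\sqrt d\,(\rho/\omega)\,\eta^2/\omega$, with $\rho=\|Y\|/\sqrt m$, and it requires $\eta\le\omega/\sqrt2$.

\section{Application to manifold learning}\label{sec:isomap}

Isomap \cite{isomap} applies classical scaling to the squared shortest-path distances $\gamma_{ij}^2$ in a neighborhood graph built on $n$ data points. Suppose the data lie on a manifold isometric to a convex subset of $\R^d$. Let $y_1,\dots,y_n\in\R^d$ be an exact centered embedding, with half-width $\omega$ and $\rho_\infty=\max_i\|y_i\|$. Assume that, for some $\xi\le1$,
\begin{equation}\label{xi}
\big|\gamma_{ij}-\|y_i-y_j\|\big|\le\xi\,\|y_i-y_j\|\quad\text{for all }i,j.
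\end{equation}
See \cite[Sec 5.1]{ajp} for values of $\xi$ in terms of the reach, the sampling density and the neighborhood radius.

\begin{cor}
Under \eqref{xi}, the output $z_1,\dots,z_n$ of Isomap satisfies
\[
\min_{Q\in\cO}\Big(\frac1n\sum_{i=1}^n\|z_i-Qy_i\|^2\Big)^{1/2}\le\frac{11\rho_\infty^2\,\xi}{\omega}\ \wedge\ (180d)^{1/4}\rho_\infty\sqrt\xi .
\]
\end{cor}

\begin{proof}
Apply Corollary~\ref{cor:points} with $\eta^2\le(2\xi+\xi^2)(2\rho_\infty)^2\le12\rho_\infty^2\xi$.
\end{proof}

Compared with \cite[Cor 4]{ajp}, this removes a factor $\sqrt d\,\rho_\infty/\omega$ and the condition $\xi\le(\omega/\rho_\infty)^2/24$. The same gain follows from \eqref{known} with larger constants. The rate in $\xi$ is unchanged.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} gives the smallest bound that can be stated in terms of $d$, a lower bound on $\nu_d(X)$, and an upper bound on $\|E\|_p$. An improvement must use further information, such as the other singular values in Theorem~\ref{thm:spectrum}, or the restriction $m<2d$. For $p\notin\{1,2,\infty\}$ we have no closed form for $\Phi_p$ inside the transition, but Lemma~\ref{lem:structure} below reduces \eqref{Phi} to a search over one integer and three real variables, whatever the dimension.

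For classical scaling with arbitrary input, we have found the best constants in the two Frobenius regimes but not the exact curve between them. All our bounds concern adversarial perturbations. Under independent noise the errors partly cancel; we refer to \cite{va} for minimax rates and to \cite{survey} for a survey.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\paragraph{Matrix inequalities}
We use the following standard facts, all of which can be found in \cite{bhatia}.
\begin{itemize}
\item (Jensen) If $M$ is symmetric and $f$ is convex on an interval containing its spectrum, then $f(M_{ii})\le f(M)_{ii}$ in any orthonormal basis, so that $\sum_if(M_{ii})\le\tr f(M)$. The inequalities are reversed for concave $f$.
\item (Araki--Lieb--Thirring \cite{araki}) If $G,W\succeq0$ and $r\ge1$, then $\tr[(GWG)^r]\le\tr(G^{2r}W^r)$.
\item (Weyl) The eigenvalues of a square matrix $K$ satisfy $\sum_j|\lambda_j(K)|^n\le\sum_j\nu_j(K)^n$ for $n\ge1$.
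\item (Horn) For all $k$, $\prod_{j\le k}\nu_j(AB)\le\prod_{j\le k}\nu_j(A)\nu_j(B)$. Moreover, if $\prod_{j\le k}\nu_j(A)\le\prod_{j\le k}\nu_j(B)$ for all $k$, then $\ui A\le\ui B$ for every unitarily invariant norm.
\end{itemize}

The following lemma replaces two noncommuting matrices by diagonal ones. The choice of weights in its proof was suggested by the joint convexity of the sandwiched R\'enyi trace functional \cite{fl}.

\begin{lem}\label{lem:mink}
Let $A,B$ be positive definite, let $F=\diag(f_i)$ with $f_i>0$, and let $1<q<\infty$. Set $a_i=[(A^q)_{ii}]^{1/q}$ and $b_i=[(B^q)_{ii}]^{1/q}$. Then
\[
\|F(A+B)F\|_q^q\le\sum_if_i^{2q}(a_i+b_i)^q .
\]
\end{lem}

\begin{proof}
Let $r=q/(q-1)$. By duality, there is $W\succeq0$ with $\tr W^r=1$ and $\tr[WF(A+B)F]=\|F(A+B)F\|_q$. Put $t_i=a_i/(a_i+b_i)\in(0,1)$, $T=\diag(t_i)$ and $G=T^{1/(2r)}$. By the H\"older and Araki--Lieb--Thirring inequalities,
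\begin{align*}
\tr(WFAF)&\le\|GWG\|_r\,\|G^{-1}FAFG^{-1}\|_q\\
&\le[\tr(TW^r)]^{1/r}\Big(\sum_it_i^{1-q}f_i^{2q}a_i^q\Big)^{1/q}
=[\tr(TW^r)]^{1/r}\Big(\sum_it_if_i^{2q}(a_i+b_i)^q\Big)^{1/q}.
\end{align*}
The same holds with $B$, $I-T$ and $1-t_i$ in place of $A$, $T$ and $t_i$. Add the two bounds and apply H\"older's inequality in $\R^2$, using $\tr(TW^r)+\tr((I-T)W^r)=1$.
\end{proof}

\paragraph{A normal form}
The next lemma applies the hyperbolic CS decomposition (see \cite{higham}) to two factorizations of $E$. We include the derivation.

\begin{lem}\label{lem:normal}
Suppose $[X\ Y]$ has rank $2d$. There are $P,N\in\R^{m\times d}$ of rank $d$ with $P^\top N=0$ and $E=PP^\top-NN^\top$, matrices $O_X,O_Y\in\cO$, and $\Theta=\diag(\theta_i)$ with $0\le\theta_1\le\dots\le\theta_d$, such that
\[
X=(P\sinh\Theta+N\cosh\Theta)\,O_X,\qquad Y=(P\cosh\Theta+N\sinh\Theta)\,O_Y .
\]
\end{lem}

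\begin{proof}
Let $J=\diag(I_d,-I_d)$. The matrix $E=[Y\ X]J[Y\ X]^\top$ has $d$ positive and $d$ negative eigenvalues, and the same range as $[Y\ X]$. Its spectral decomposition gives $E=P_0P_0^\top-N_0N_0^\top$, with $P_0,N_0\in\R^{m\times d}$ of rank $d$ and $P_0^\top N_0=0$. Write $[Y\ X]=[P_0\ N_0]W$. Then $WJW^\top=J$, hence $W^\top JW=J$. In $d\times d$ blocks, this says
\[
W_{11}^\top W_{11}-W_{21}^\top W_{21}=I,\qquad W_{22}^\top W_{22}-W_{12}^\top W_{12}=I,\qquad W_{11}^\top W_{12}=W_{21}^\top W_{22}.
\]
So $W_{11}$ and $W_{22}$ are invertible, and $K=W_{12}W_{22}^{-1}$ equals $(W_{21}W_{11}^{-1})^\top$. It follows that
\begin{gather*}
X=(P_0K+N_0)W_{22},\qquad W_{22}^\top(I-K^\top K)W_{22}=I,\\
Y=(P_0+N_0K^\top)W_{11},\qquad W_{11}^\top(I-KK^\top)W_{11}=I .
\end{gather*}
In particular $\|K\|<1$, so $K=U(\tanh\Theta)V^\top$ with $U,V\in\cO$ and $\Theta$ as in the statement. The matrices $O_X=(\cosh\Theta)^{-1}V^\top W_{22}$ and $O_Y=(\cosh\Theta)^{-1}U^\top W_{11}$ are orthogonal, and the claim holds with $P=P_0U$ and $N=N_0V$.
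\end{proof}

\paragraph{The function $\phi_\sigma$}
By its definition, $\phi_\sigma(a,b)$ is jointly continuous in $(\sigma,a,b)$ and strictly increasing in $a$ and in $b$. It is the value at $\tau=\sigma^2\vee b$ of
\begin{equation}\label{tau}
\tau\mapsto\sqrt{\tau+a}-\sqrt{\tau-b},
\end{equation}
which is nonincreasing on $[b,\infty)$. Therefore $\phi_\sigma(a,b)$ is nonincreasing in $\sigma$ and at most $\sqrt{a+b}$. The properties of $\Phi_p$ stated after \eqref{Phi} follow, once the constraint set is rescaled to the unit ball.

\begin{lem}\label{lem:scalar}
{\rm (i)} If $a\le b$, then $\phi_\sigma(b,a)\le\phi_\sigma(a,b)$.
{\rm (ii)} If $\theta\ge0$ and $a\sinh^2\theta+b\cosh^2\theta\ge\sigma^2$, then $e^{-\theta}\sqrt{a+b}\le\phi_\sigma(a,b)$.
\end{lem}

\begin{proof}
(i) If $b\ge\sigma^2$, the right-hand side is $\sqrt{a+b}$. Otherwise, use that $\sqrt{\sigma^2+x}+\sqrt{\sigma^2-x}$ decreases on $[0,\sigma^2]$.

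(ii) Let $\tau=a\sinh^2\theta+b\cosh^2\theta$, so that $\tau\ge\sigma^2\vee b$. Since $\tau+a=(a+b)\cosh^2\theta$ and $\tau-b=(a+b)\sinh^2\theta$, the value of \eqref{tau} at $\tau$ is $e^{-\theta}\sqrt{a+b}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:spectrum}}\label{sec:upper}

Appending zero rows to $X$ and $Y$ changes no nonzero singular value, so we may assume $m\ge2d$. Pairs for which $[X\ Y]$ has rank $2d$ are then dense. Both sides of \eqref{main}, \eqref{each} and \eqref{uin} are continuous in $(X,Y,Q)$, and $\cO$ is compact. It is therefore enough to treat such pairs.

Apply Lemma~\ref{lem:normal} and set
\[
Q=O_X^\top O_Y,\qquad F=e^{-\Theta},\qquad A=P^\top P,\qquad B=N^\top N,\qquad L=[P\ N].
\]
Since $LL^\top=|E|$ and $L$ has full column rank, $L^\top|E|^\ddag L=I$. Thus $X^\top|E|^\ddag Y=O_X^\top\sinh(2\Theta)O_Y$, which identifies $Q$ as in \eqref{weighted}. The nonzero singular values of $E$ are the eigenvalues of $A$ together with those of $B$. Also $Y-XQ=(P-N)FO_Y$. Using $P^\top N=0$, we get
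\begin{align}
O_Y(Y-XQ)^\top(Y-XQ)O_Y^\top&=F(A+B)F,\label{DD}\\
O_XX^\top XO_X^\top&=(\sinh\Theta)A(\sinh\Theta)+(\cosh\Theta)B(\cosh\Theta).\label{XX}
\end{align}
Let $\sigma=\nu_d(X)$. The diagonal entries of \eqref{XX} are at least $\sigma^2$, so Lemma~\ref{lem:scalar}(ii) gives
\begin{equation}\label{key}
e^{-\theta_i}\sqrt{a_i+b_i}\le\phi_\sigma(a_i,b_i)\quad\text{whenever }a_i\ge A_{ii}\text{ and }b_i\ge B_{ii}.
\end{equation}

\paragraph{Finite $p$}
Let $q=1\vee(p/2)$, $a_i=[(A^q)_{ii}]^{1/q}$ and $b_i=[(B^q)_{ii}]^{1/q}$. As $1\le q\le p$, Jensen's inequality gives $a_i\ge A_{ii}$ and $a_i^p\le(A^p)_{ii}$, and likewise for $b_i$. Hence
\[
\sum_i(a_i^p+b_i^p)\le\tr A^p+\tr B^p=\|E\|_p^p .
\]
On the other hand, by \eqref{DD},
\[
\|Y-XQ\|_p^p=\tr\big[(F(A+B)F)^{p/2}\big]\le\sum_ie^{-p\theta_i}(a_i+b_i)^{p/2}\le\sum_i\phi_\sigma(a_i,b_i)^p .
\]
The first inequality is Jensen's for the concave function $x^{p/2}$ if $p\le2$, and Lemma~\ref{lem:mink} if $p>2$. The second is \eqref{key}. This proves \eqref{main} for $p<\infty$.

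\paragraph{Individual singular values and $p=\infty$}
We have $A\preceq\alpha I$ and $B\preceq\beta I$. Comparing ordered eigenvalues in \eqref{DD} and \eqref{XX},
\[
\nu_k(Y-XQ)\le e^{-\theta_k}\sqrt{\alpha+\beta},\qquad \nu_{d+1-k}(X)^2\le\alpha\sinh^2\theta_k+\beta\cosh^2\theta_k .
\]
Lemma~\ref{lem:scalar}(ii) now gives \eqref{each}. Since $\alpha,\beta\le\|E\|$, the case $k=1$ gives \eqref{main} for $p=\infty$.

\paragraph{Unitarily invariant norms}
We have
\[
(Y-XQ)(XQ)^\top=L\Omega L^\top,\qquad
\Omega=\begin{bmatrix}I\\-I\end{bmatrix}\begin{bmatrix}\frac12(I-F^2)&\frac12(I+F^2)\end{bmatrix}.
\]
The two factors of $\Omega$ have squared norms $2$ and $\frac12\|I+F^4\|\le1$, so $\|\Omega\|\le\sqrt2$. By Horn's inequality, $\prod_{j\le k}\nu_j(L\Omega L^\top)\le\prod_{j\le k}\sqrt2\,\nu_j(L)^2$ for all $k$. As $\nu_j(L)^2=\nu_j(E)$, this gives the second inequality in \eqref{uin}. The first is trivial if $\sigma=0$. Otherwise it follows by multiplying $(Y-XQ)(XQ)^\top$ on the right by $((XQ)^\ddag)^\top$, which has norm $1/\sigma$. \qed

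\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

Each pair $(a_i,b_i)$ in \eqref{Phi} can be realized by two vectors in a plane. The difficulty is that, for $p\ne2$, an alignment that mixes the planes might beat the identity. We first exclude this when all columns of $X$ have the same length. We then show that some maximizer of \eqref{Phi} can be realized in that way.

\begin{lem}\label{lem:construct}
Let $\tau>0$ and $0\le a_i\le b_i\le\tau$, and put $\delta_i=\sqrt{\tau+a_i}-\sqrt{\tau-b_i}$ for $i=1,\dots,d$. There are $X,Y\in\R^{2d\times d}$ such that $X^\top X=\tau I$, the eigenvalues of $E$ are the $a_i$ and the $-b_i$, and $\min_{Q\in\cO}\|Y-XQ\|_p=|\delta|_p$ for all $p\in[1,\infty]$.
\end{lem}

\begin{proof}
By scaling, take $\tau=1$. Let $c_i=\sqrt{(1+a_i)(1-b_i)}\in[0,1]$ and $s_i=\sqrt{a_ib_i}$. With $C=\diag(c_i)$ and $S=\diag(s_i)$, define
\[
X=\begin{bmatrix}I\\0\end{bmatrix},\qquad Y=\begin{bmatrix}C\\S\end{bmatrix}.
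\]
Then $E$ is a direct sum of $2\times2$ blocks with trace $c_i^2+s_i^2-1=a_i-b_i$ and determinant $-a_ib_i$, so its eigenvalues are as claimed. Also $(1-c_i)^2+s_i^2=\delta_i^2$, so $\|Y-X\|_p=|\delta|_p$.

Fix $Q\in\cO$, and write $M=(Y-XQ)^\top(Y-XQ)=G+S^2$ with $G=(Q-C)^\top(Q-C)$. The columns of $Q$ are unit vectors, so $M_{ii}\ge\delta_i^2$. This gives $\|Y-XQ\|_p\ge|\delta|_p$ for $p=\infty$, and by Jensen's inequality for $2\le p<\infty$.

For $p<2$, we claim that the principal minors of $G$ satisfy
\begin{equation}\label{minor}
\det G_{\cI\cI}\ge\prod_{i\in\cI}(1-c_i)^2,\qquad\cI\subset\{1,\dots,d\}.
\end{equation}
We may assume $c_i<1$ on $\cI$. Let $Q_\cI$ and $C_\cI$ consist of the columns indexed by $\cI$, and let $K=Q_\cI^\top C_\cI$. From $Q_\cI Q_\cI^\top\preceq I$ we get $G_{\cI\cI}\succeq(I-K)^\top(I-K)$. Since $\nu_j(K)\le\nu_j(C_\cI)<1$, Weyl's inequality gives
\[
\log|\det(I-K)|\ge-\sum_{n\ge1}\frac1n\sum_j|\lambda_j(K)|^n\ge-\sum_{n\ge1}\frac1n\sum_{i\in\cI}c_i^n=\sum_{i\in\cI}\log(1-c_i),
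\]
which proves \eqref{minor}. Consequently, for every $t>0$,
\[
\det(M+tI)=\sum_\cI\det G_{\cI\cI}\prod_{i\notin\cI}(s_i^2+t)\ge\prod_{i=1}^d(\delta_i^2+t),
\]
that is, $\tr\log(I+M/t)\ge\sum_i\log(1+\delta_i^2/t)$. By a change of variables, $\int_0^\infty\log(1+x/t)\,t^{p/2-1}dt$ equals $x^{p/2}$ times a finite positive constant. Integrating therefore yields $\tr M^{p/2}\ge\sum_i\delta_i^p$.
\end{proof}

When $\sigma=1$ and $p<\infty$, we call $a^p+b^p$ the \emph{cost} of a pair $(a,b)$, and $\phi_1(a,b)^p$ its \emph{value}. Problem \eqref{Phi} maximizes the total value of $d$ pairs whose total cost is at most $\eps^{2p}$. We will use that
\begin{equation}\label{ee}
\phi_1(x,x)=\frac{2x}{\sqrt{1+x}+\sqrt{1-x}}\ge x,\qquad 0\le x\le1 .
\end{equation}

\begin{lem}\label{lem:structure}
Let $\sigma=1$ and $p<\infty$. Problem \eqref{Phi} has a maximizer with $a_i\le b_i$ for all $i$ that takes one of two forms:
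\begin{itemize}
\item[\rm(I)] $k\ge0$ pairs equal a common $(\bar a,1)$, at most one pair has $0<b_i<1$, and the others are zero;
\item[\rm(II)] $k\ge1$ pairs equal a common $(\bar b,\bar b)$ with $\bar b>1$, and the others are zero.
\end{itemize}
\end{lem}

\begin{proof}
Take a maximizer. By Lemma~\ref{lem:scalar}(i) we may assume $a_i\le b_i$. Call a pair large if $b_i\ge1$, and small if $0<b_i<1$.

\emph{Large pairs.} Suppose there are $k\ge1$ of them. Replace each by $(\bar a,\bar b)$, where $\bar a^p$ and $\bar b^p$ are the averages of $a_i^p$ and $b_i^p$ over the large pairs. Then $\bar b\ge1\vee\bar a$ and the total cost is unchanged. The total value does not decrease because, by the Cauchy--Schwarz and Minkowski inequalities,
\[
\frac1k\sum(a_i+b_i)^{p/2}\le\Big(\frac1k\sum(a_i+b_i)^p\Big)^{1/2}\le(\bar a+\bar b)^{p/2}.
\]
Next move $\bar a^p$ and $\bar b^p$ toward each other, keeping their sum fixed, until $\bar b=1$ or $\bar a=\bar b$. By concavity of $x^{1/p}$, this does not decrease $\bar a+\bar b$. The large pairs are now as in (I) or (II).

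\emph{Small pairs.} Let $(a,b)$ be a small pair, with cost $s$ and value $v$. For $\lambda$ near $1$ and $\mu=\lambda^{1/p}$, the pair $(\mu a,\mu b)$ has cost $\lambda s$. Denote its value by $V(\lambda)$. Differentiation gives
\[
V'(\lambda)=\kappa(\lambda)\frac{V(\lambda)}{\lambda},\qquad\kappa(\lambda)=\frac12\bigg(1+\frac1{\sqrt{(1+\mu a)(1-\mu b)}}\bigg).
\]
Since $a\le b$, the function $\kappa$ is increasing and larger than $1$. Hence $V(\lambda)/\lambda$ is strictly increasing, and $V$ is strictly convex. If there were two small pairs, moving a little cost from one to the other, in one of the two directions, would increase the total value. So there is at most one.

It remains to exclude a small pair in the presence of a pair $(\bar b,\bar b)$ with $\bar b>1$. Such a large pair has cost $u>2$ and value $w(u)=2^{(p-1)/2}\sqrt u$. Cost can be moved in either direction between the two pairs, so optimality forces
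\begin{equation}\label{foc}
\kappa(1)\,v=s\,w'(u),\qquad\text{where}\quad\kappa(1)\ge\tfrac12\big(1+(1-b^2)^{-1/2}\big)\ge1+b^2/4 .
\end{equation}

Suppose $p\le2$. Comparing $(a,b)$ with the pair $(x,x)$ of the same cost, optimality and \eqref{ee} give $v\ge s/2$. But $w'(u)<2^{p/2-2}\le1/2$, which contradicts \eqref{foc}.

Suppose $p>2$. Then $s/u\le b^p\le b^2$, so by \eqref{foc},
\[
w(u+s)-w(u)=\frac{2s\,w'(u)}{1+\sqrt{1+s/u}}>\frac{s\,w'(u)}{1+b^2/4}\ge v .
\]
Deleting the small pair and giving its cost to the large one increases the total value, again a contradiction.
\end{proof}

We can now prove part (b). By part (a) and the monotonicity of $\Phi_p$, it is enough to exhibit a pair $X,Y$ that attains $\Phi_p(\sigma,\eps)$. We may take $m=2d$, by appending zero rows, and $\eps>0$.

If $p=\infty$, then $\Phi_\infty=\phi_\sigma(\eps^2,\eps^2)$, and we apply Lemma~\ref{lem:construct} with $a_i=b_i=\eps^2$ and $\tau=\sigma^2\vee\eps^2$. If $p<\infty$ and $\sigma>0$, we rescale to $\sigma=1$ and apply Lemma~\ref{lem:construct} to the maximizer of Lemma~\ref{lem:structure}, with $\tau=1$ in case (I) and $\tau=\bar b$ in case (II). In both cases $\nu_d(X)\ge1$, $\|E\|_p\le\eps^2$, and $\delta_i=\phi_1(a_i,b_i)$ for every $i$, as required. Finally, the direct computation in Section~\ref{sec:constants} shows that $\Phi_p(0,\eps)=\Phi_p(\sigma,\eps)$ for all small $\sigma>0$, which settles the case $\sigma=0$. \qed

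\subsection{Proof of Corollary~\ref{cor:constants}}\label{sec:constants}

For feasible $a,b$, the inequality $\phi_\sigma(a_i,b_i)\le\sqrt{a_i+b_i}$ and H\"older's inequality bound the objective in \eqref{Phi} by
\[
d^{1/2p}\,|a+b|_p^{1/2}\le d^{1/2p}\big(2^{1-1/p}\eps^2\big)^{1/2}=\sqrt2\,(d/2)^{1/2p}\eps .
\]
Take all $a_i$ and $b_i$ equal to $x=(2d)^{-1/p}\eps^2$. If $x\ge\sigma^2$, this choice attains the bound. If $x<\sigma^2$, it gives $\Phi_p\ge d^{1/p}x/\sigma=2^{-1/p}\eps^2/\sigma$ by \eqref{ee}.

For the remaining claims, let $\sigma=1$. For $b\le1$ we have
\begin{equation}\label{ratio}
\phi_1(a,b)=\frac{a+b}{\sqrt{1+a}+\sqrt{1-b}} .
\end{equation}
If $\eps\le1$, the denominator is at least $1+\sqrt{1-\eps^2}$ for every feasible pair, which gives \eqref{local}.

By Lemma~\ref{lem:scalar}(i), the first bound in \eqref{two} follows if we show that, for $0\le a\le b$ with $b>0$,
\[
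\phi_1(a,b)\le\sqrt{b(a+b)}\le C_p\,|(a,b)|_p .
\]
The second inequality is the definition of $C_p$. The first is clear if $b\ge1$. If $b\le1$, the squared denominator in \eqref{ratio} is at least $2+a-b$, and $2+a-b-(a+b)/b=(1-b)(1-a/b)\ge0$. Both inequalities are equalities at $(a,b)=(x_*,1)$, where $x_*$ attains $C_p$. Taking this as the only nonzero pair shows that $C_p$ is optimal. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}\label{sec:closed}

Take $\sigma=1$. For $p=\infty$, the formula is $\Phi_\infty=\phi_1(t,t)$.

\paragraph{Trace norm}
By \eqref{ratio} and $\phi_1(a,b)\le\sqrt{a+b}$, the best pair of cost $s$ is $(0,s)$. Its value is $h(s)=1-\sqrt{1-s}$ for $s\le1$, and $h(s)=\sqrt s$ for $s\ge1$. We must maximize $\sum_ih(s_i)$ subject to $\sum_is_i=t$. As $h(s)\le\sqrt s$, the sum is at most $\sqrt{dt}$, and equal costs attain this when $t\ge d$.

Let $t<d$. If some $s_i>1$, then some $s_j<1$, and moving cost from $i$ to $j$ increases the sum, because $h'\ge1/2$ on $[0,1)$ and $h'<1/2$ on $(1,\infty)$. So all $s_i\le1$ at the optimum. Since $h$ is strictly convex on $[0,1]$, at most one $s_i$ lies in $(0,1)$. This gives the formula.

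\paragraph{Frobenius norm}
The inverse of $g$ is
\[
\psi(v)=\begin{cases}2v-v^2,&0\le v\le1,\\ 1+(v-1)^2,&1\le v\le2,\\ v^2/2,&v\ge2.\end{cases}
\]
We first show that $\psi(v)$ is the least cost of a pair of value $v$. Since $v\le a+b$, the cost is always at least $v^2/2$. If $b\ge1$ and $v\le2$, then $v=a+b\ge1$ and the cost is at least $1+(v-1)^2$. If $b<1$, let $u=1-\sqrt{(1+a)(1-b)}<1$. Then $a-b=v-2u$ and $ab=v-u^2$, so
\begin{equation}\label{cost}
a^2+b^2=2v-v^2+2(v-u)^2 .
\end{equation}
This is at least $\psi(v)$, with strict inequality when $v\ge1$.

The cost $\psi(v)$ is attained by $(v/2,v/2)$ if $v\ge2$, and by $(v-1,1)$ if $1\le v\le2$. If $v\le1$, it is attained by the pair with $b-a=v$ and $ab=v-v^2$, for which $(1+a)(1-b)=(1-v)^2$. Using $k$ equal pairs, we conclude that $\Phi_2^2\ge kg(t^2/k)$ for each $k\le d$.

For the converse, take the maximizer of Lemma~\ref{lem:structure} and write $\Gamma=\Phi_2^2$. If its nonzero pairs are all equal, we are done. Otherwise it has $k\ge1$ equal large pairs, so that $\Gamma\ge1$, and one small pair, of value $v_0>0$. No family with total value $\Gamma$ can cost less than this one, since any saved cost could be used to increase the value. In particular the small pair costs $\psi(v_0)$, so $v_0<1$ by \eqref{cost}. For the same reason, $v_0$ minimizes
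\[
f(v)=k\,\psi\big((\Gamma-v)/k\big)+\psi(v),\qquad 0\le v\le1 .
\]
The function $\psi$ is continuously differentiable and piecewise quadratic, with $\psi''\le2$ on each piece and $\psi''=-2$ on $(0,1)$. Hence $f$ is concave. Having an interior minimum, it is constant. Thus $k\psi(\Gamma/k)=f(0)=f(v_0)\le t^2$, that is, $\Gamma\le kg(t^2/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:cs}}\label{sec:proofcs}

We begin with the scalar case.

\begin{lem}\label{lem:cs}
For $z,x,r\ge0$, let $\ell=(z-x)^2+r$ and $K=(z^2-x^2)^2+2x^2r+(r-z^2)_+^2$. Then
\[
K\ge(2\sqrt{10}-6)(x^2+r)\,\ell\qquad\text{and}\qquad K\ge\ell^2/5 .
\]
\end{lem}

\begin{proof}
Let $n=x^2+r$ and $u=n+z^2\ge\ell$. If $r\ge z^2$, then $K=z^4+(n-z^2)^2=2u^2-6un+5n^2$, and both claims follow from
\[
K=(2\sqrt{10}-6)\,un+(\sqrt2\,u-\sqrt5\,n)^2=u^2/5+5(n-3u/5)^2 .
\]
If $r=0$, they follow from $K=(z+x)^2\ell$. For $r\in[0,z^2]$, $K$ is affine in $r$ and both right-hand sides are convex in $r$, so the two endpoints suffice.
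\end{proof}

Work in the basis $u_1,\dots,u_m$ of $\R^m$, and set $\zeta_i=\sqrt{(\lambda_i)_+}$. Then
\[
\Lambda^c=\begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},\qquad Z=\begin{bmatrix}\diag(\zeta_1,\dots,\zeta_d)\\0\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix},
\]
with $G_1=\diag(\lambda_1,\dots,\lambda_d)$ and $G_2\preceq\zeta_d^2I$. After multiplying $Y$ on the right by an orthogonal matrix, we may assume that $Y_1=\sum_jx_jv_jv_j^\top$, with $x_j\ge0$ and $v_1,\dots,v_d$ orthonormal. Let $r_j=\|Y_2v_j\|^2$, so that $x_j^2+r_j=\|Yv_j\|^2\ge\nu_d(Y)^2$. Let $\pi_{ij}$ be the square of the $i$th entry of $v_j$. The matrix $(\pi_{ij})$ is doubly stochastic. Denote by $\ell_{ij}$ and $K_{ij}$ the quantities of Lemma~\ref{lem:cs} at $(\zeta_i,x_j,r_j)$. Then
\[
\|Z-Y\|_2^2=\sum_{i,j}\pi_{ij}\ell_{ij},\qquad
\eps^4=\|G_1-Y_1^2\|_2^2+2\|Y_2Y_1\|_2^2+\|G_2-Y_2Y_2^\top\|_2^2 .
\]

The first term of $\eps^4$ equals $\sum\pi_{ij}(\lambda_i-x_j^2)^2$, which is at least $\sum\pi_{ij}(\zeta_i^2-x_j^2)^2$. The second equals $2\sum_jx_j^2r_j$. For the third, let $f(x)=(x-\zeta_d^2)_+^2$, a convex function with $f(0)=0$. Keeping only the diagonal entries in an eigenbasis of $Y_2Y_2^\top$, and then using Jensen's inequality,
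\[
\|G_2-Y_2Y_2^\top\|_2^2\ge\tr f(Y_2Y_2^\top)=\tr f(Y_2^\top Y_2)\ge\sum_jf(r_j)\ge\sum_{i,j}\pi_{ij}(r_j-\zeta_i^2)_+^2 .
\]
Hence $\eps^4\ge\sum\pi_{ij}K_{ij}$. Lemma~\ref{lem:cs} and the Cauchy--Schwarz inequality, with $\sum\pi_{ij}=d$, now give
\[
\eps^4\ge(2\sqrt{10}-6)\,\nu_d(Y)^2\,\|Z-Y\|_2^2,\qquad\eps^4\ge\frac1{5d}\|Z-Y\|_2^4 .
\]
As $(2\sqrt{10}-6)^{-1}=(3+\sqrt{10})/2$, this is \eqref{cs}.

For optimality, let $[U\ V]\in\R^{m\times2d}$ have orthonormal columns orthogonal to $1$. Take $Y=U$, and let $\Lambda$ hold the squared distances between the rows of $[\sqrt s\,U\ \ \sqrt{s'}\,V]$, where $s'>s>0$. Classical scaling returns $\sqrt{s'}\,V$ up to an orthogonal transformation. As $s'\downarrow s$, the squared error tends to $d(1+s)$ and $\eps^4$ tends to $d(s^2+(1-s)^2)$. In this limit, the first bound in \eqref{cs} is attained at $s=\sqrt{5/2}-1$, and the second at $s=2/3$. \qed

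\begin{thebibliography}{99}\small

\bibitem{araki} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19 (1990).

\bibitem{ajp} E.~Arias-Castro, A.~Javanmard and B.~Pelletier. Perturbation bounds for procrustes, classical scaling, and trilateration, with applications to manifold learning. \emph{J. Mach. Learn. Res.} 21 (2020). Numbering follows arXiv:1810.09569.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bns} S.~Bhojanapalli, B.~Neyshabur and N.~Srebro. Global optimality of local search for low rank matrix recovery. arXiv:1605.07221, 2016.

\bibitem{fl} R.~L. Frank and E.~H. Lieb. Monotonicity of a relative R\'enyi entropy. \emph{J. Math. Phys.} 54 (2013).

\bibitem{harvey} S.~E. Harvey, D.~Lipshutz and A.~H. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197, 2024.

\bibitem{higham} N.~J. Higham. $J$-orthogonal matrices: properties and generation. \emph{SIAM Rev.} 45 (2003).

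\bibitem{kittaneh} F.~Kittaneh. Inequalities for the Schatten $p$-norm. IV. \emph{Comm. Math. Phys.} 106 (1986).

\bibitem{maystre} L.~Maystre, A.~Ortega Gonzalez, C.~Park, R.~Dolga, T.~Berariu, Y.~Zhao and K.~Ciosek. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.

\bibitem{mcrae} A.~D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

\bibitem{ps} R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16 (1970).

\bibitem{sibson} R.~Sibson. Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling. \emph{J. Roy. Statist. Soc. B} 41 (1979).

\bibitem{isomap} J.~B. Tenenbaum, V.~de Silva and J.~C. Langford. A global geometric framework for nonlinear dimensionality reduction. \emph{Science} 290 (2000).

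\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016. arXiv:1507.03566.

\bibitem{va} S.~Vishwanath and E.~Arias-Castro. Minimax optimality of classical scaling under general noise conditions. arXiv:2502.00947, 2025.

\bibitem{survey} Y.~Zeng, A.~G. Zhang, H.~Chen and Q.~Sun. Classical multidimensional scaling with noisy data. arXiv:2612.26802, 2026.

\end{thebibliography}

\end{document}
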